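\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{A short proof of upper bounds for $(b,k)$-hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(b,k)$-hash code is a set of words of equal length over $b$ symbols in which every $k$ distinct words take $k$ different values in some coordinate. Della Fiore, Costa and Dalai bounded the asymptotic rate of these codes for eight pairs $(b,k)$ by estimating a quadratic form on probability distributions. Their proof partitions the simplex and inspects the candidate maxima by computer.

We show, by completing a square and applying classical inequalities, that this quadratic form is maximized at the uniform distribution. No case analysis or computer search is needed. The argument gives all eight bounds, improves seven of them, and proves the general bound that those authors conjectured for $b\geq k\geq 4$.
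\end{abstract}

\begin{IEEEkeywords}
perfect hashing, zero-error capacity, elementary symmetric means
\end{IEEEkeywords}

\section{Introduction}

Fix integers $b\geq k$. A set $\C\subseteq\{1,\ldots,b\}^n$ is a \emph{$(b,k)$-hash code} if every $k$ distinct words of $\C$ carry $k$ different symbols in at least one coordinate. The coordinates of such a code form a perfect hash family. In the language of information theory, $\C$ is a zero-error code with lists of size $k-1$ for the $b/(k-1)$ channel \cite{Elias,KM}. We are interested in
\begin{equation}
R_{(b,k)}=\limsup_{n\to\infty}\frac1n\log|\C_n|\,,
\end{equation}
where $\C_n$ is a largest $(b,k)$-hash code of length $n$ and logarithms are binary. We write $b^{\underline{m}}=b(b-1)\cdots(b-m+1)$ and
\begin{equation}
c_j=\frac{b^{\underline{j+1}}}{b^{j+1}}\,,
\end{equation}
so that $c_j$ is the probability that $j+1$ independent uniform symbols are all different.

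The classical upper bounds have the form
\begin{equation}
R_{(b,k)}\leq c_j\log\frac{b-j}{k-j-1}\,,\qquad 0\leq j\leq k-2\,.
\label{eq:KM}
\end{equation}
The case $j=k-2$ is due to Fredman and Koml\'os \cite{FK} and the general one to K\"orner and Marton \cite{KM}. For $b=k=4$, improvements were found by Arikan \cite{Arikan} and then by Dalai, Guruswami and Radhakrishnan \cite{DGR}. Guruswami and Riazanov \cite{GR} showed that the Fredman--Koml\'os bound can be improved for every $b=k\geq5$. Costa and Dalai \cite{CD} obtained larger gains for $b=k=5,6$ by reducing the problem to the study of a quadratic form. For recent work on lower bounds and on the case $b=k=3$, which we do not treat, see \cite{LiShi} and \cite{GDLD}.

The closest work to ours is that of Della Fiore, Costa and Dalai \cite{DCD}, with full details in \cite{DCD2}. They divide the probability simplex into $b+1$ regions in two different ways, reduce the maximization on each pair of regions to a list of configurations, and examine the lists with Mathematica. The outcome is the eight bounds of \cite[Theorems 1 and 2]{DCD}, reported in the last column of Table~\ref{tab:bounds}. They also conjecture \cite[Conjecture 1]{DCD} that, for $b\geq k\geq4$ and $2\leq j\leq k-2$,
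\begin{equation}
R_{(b,k)}\leq\left(\frac{1}{\log\frac{b}{j-1}}+\frac{1}{c_j\log\frac{b-j}{k-j-1}}\right)^{-1}.
\label{eq:main}
\end{equation}
In \cite{DCD,DCD2} this is established for $j=2$, by extending \cite{DGR}, and for a finite list of other parameters. We know of no earlier proof of the general case.

\begin{table}[t]
\def\arraystretch{1.2}
\caption{Upper bounds on $R_{(b,k)}$. The third column is \eqref{eq:main} with $j=k-2$, with decimals rounded up.}
\label{tab:bounds}
\centering
\begin{tabular}{cccc}
$(b,k)$ & $c_{k-2}$ & Bound \eqref{eq:main} & \cite{DCD}\\
\hline
$(5,5)$ & $24/125$ & $\mathbf{0.16766}$ & $0.1689325$\\
$(6,5)$ & $5/18$ & $\mathbf{0.34456}$ & $0.3451130$\\
$(6,6)$ & $5/54$ & $5/59$ & $5/59$\\
$(7,7)$ & $720/16807$ & $\mathbf{0.04069}$ & $0.0408975$\\
$(8,8)$ & $315/16384$ & $\mathbf{0.01870}$ & $0.0188887$\\
$(9,8)$ & $2240/59049$ & $\mathbf{0.05615}$ & $0.0561537$\\
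$(10,9)$ & $567/31250$ & $\mathbf{0.02768}$ & $0.0277279$\\
$(11,10)$ & $1814400/11^8$ & $\mathbf{0.01315}$ & $0.0132033$\\
\hline
\end{tabular}
\end{table}

Here we prove \eqref{eq:main} in the whole conjectured range, and the eight bounds follow by substitution. The main point is that the quadratic form is a sum of products of two expectations. Completing a square bounds each product by a single expectation. What remains is one inequality for one probability vector, which follows from the inequalities of Cauchy--Schwarz, Maclaurin and Schur.

Section~\ref{sec:method} derives the known reduction to the quadratic form, with complete proofs. Section~\ref{sec:form} finds the maximum of the form and deduces the bounds on the rate. It uses a variance estimate, which is proved in Section~\ref{sec:variance}.

\section{Structure of the Argument}
\label{sec:method}

In this section $b\geq k\geq4$ and $2\leq j\leq k-2$. We set
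$$
\theta=\frac{b-j}{k-j-1}>1\,,\qquad L=\log\frac{b}{j-1}>0\,.
$$
Given words $z_1,\ldots,z_j,y$, let $\tau(z_1,\ldots,z_j,y)$ be the number of coordinates in which all $j+1$ of them differ. We begin with a form of Hansel's lemma \cite{Hansel} and its usual proof by random deletion (see \cite{Nilli,Radha}).

\begin{lemma}
\label{lem:hansel}
If $z_1,\ldots,z_j$ are distinct words of a $(b,k)$-hash code $\C$ and $Y$ is uniform on $\C$, then
\begin{equation}
\E[\tau(z_1,\ldots,z_j,Y)]\,\log\theta\geq\log\frac{|\C|}{k-1}\,.
\end{equation}
\end{lemma}

\begin{IEEEproof}
In each coordinate where $z_1,\ldots,z_j$ all differ, keep their $j$ symbols and $k-j-1$ of the other $b-j$ symbols, chosen uniformly and independently across coordinates. In the other coordinates keep every symbol. A word $y\in\C$ \emph{survives} if all its symbols are kept, which has probability $\theta^{-\tau(z_1,\ldots,z_j,y)}$.

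The words $z_1,\ldots,z_j$ always survive. If $k-j$ further words survived, we would have $k$ codewords that in each coordinate either repeat a symbol among $z_1,\ldots,z_j$ or use at most $k-1$ symbols. This is impossible, so
$$
\sum_{y\in\C}\theta^{-\tau(z_1,\ldots,z_j,y)}\leq k-1\,.
$$
Divide by $|\C|$ and apply Jensen's inequality.
\end{IEEEproof}

The idea of \cite{DGR} and \cite{CD} is to draw $z_1,\ldots,z_j$ from a random subcode in which they must collide on a long prefix. To describe the effect on the other coordinates, define, for probability vectors $p$ and $q$ on $\{1,\ldots,b\}$,
\begin{equation}
\psi(p,q)=\sum_{\substack{a_0,\ldots,a_j\\ \text{distinct}}}q_{a_0}\,p_{a_1}\cdots p_{a_j}\,,
\end{equation}
and let
\begin{equation}
Q_j=\sup\ \E[\psi(p,\E p)]\,,
\label{eq:Q}
\end{equation}
where the supremum is over random probability vectors $p$ taking finitely many values. If $\lambda$ is the law of $p$, the expectation in \eqref{eq:Q} equals $\sum_{p,q}\lambda_p\lambda_q\psi(p,q)$. This is half the quadratic form of \cite{DCD}, whose kernel is $\psi(p,q)+\psi(q,p)$. Taking $p$ always equal to the uniform distribution shows that $Q_j\geq c_j$.

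The next statement is \cite[Lemma 2]{DCD2}. We prove it with overlapping subcodes and sampling with replacement, which avoids having to construct a partition of the code.

\begin{lemma}
\label{lem:reduction}
We have
\begin{equation}
R_{(b,k)}\leq\left(\frac1L+\frac{1}{Q_j\log\theta}\right)^{-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\C$ be a $(b,k)$-hash code of length $n$ with $|\C|\geq k$, and let $0\leq\ell\leq n$. A \emph{box} is a product $A=A_1\times\cdots\times A_\ell$ of sets of $j-1$ symbols. Let $N$ be the number of boxes, and let $\C_A$ consist of the codewords whose prefix of length $\ell$ lies in $A$. Each codeword belongs to $\C_A$ for exactly $2^{-\ell L}N$ boxes.

Choose a box $A$ with probability $2^{\ell L}|\C_A|/(N|\C|)$, and then choose $Z_1,\ldots,Z_j$ independently and uniformly from $\C_A$. Each $Z_m$ is then uniform on $\C$, and
$$
\Pr[Z_1=Z_2]=\sum_{A:\,\C_A\neq\emptyset}\frac{2^{\ell L}}{N|\C|}\leq\frac{2^{\ell L}}{|\C|}\,.
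$$
Let $Y$ be uniform on $\C$ and independent of all these choices.

The first $\ell$ coordinates contribute nothing to $\tau(Z_1,\ldots,Z_j,Y)$, since in each of them the $j$ words $Z_m$ use at most $j-1$ symbols. For a coordinate $i>\ell$, let $p$ be the distribution of the $i$-th symbol in $\C_A$. As $Y$ and $Z_1$ have the same law, the $i$-th symbol of $Y$ has distribution $\E p$. The expected contribution of this coordinate is therefore $\E[\psi(p,\E p)]\leq Q_j$. Applying Lemma~\ref{lem:hansel} whenever the $Z_m$ are distinct, we obtain
\begin{equation}
\left(1-\binom j2\frac{2^{\ell L}}{|\C|}\right)\log\frac{|\C|}{k-1}\leq(n-\ell)\,Q_j\log\theta\,.
\label{eq:finite}
\end{equation}

We may assume that $R=R_{(b,k)}>0$. Take codes whose lengths tend to infinity and whose rates tend to $R$. Put $\ell=\lfloor\mu n\rfloor$ with $0<\mu<\min\{1,R/L\}$. Then $2^{\ell L}/|\C|\to0$, and \eqref{eq:finite} gives $R\leq(1-\mu)Q_j\log\theta$. Now let $\mu$ increase to $\min\{1,R/L\}$. This minimum cannot be $1$, because $R>0$. Hence $R\leq(1-R/L)Q_j\log\theta$, which is the claim.
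\end{IEEEproof}

\section{Maximizing the Quadratic Form}
\label{sec:form}

The quantity $Q_j$ does not involve $k$, and we now assume only that $2\leq j\leq b-1$. Given a probability vector $p$, put $x=bp$, so that $x_1,\ldots,x_b$ are nonnegative with mean $1$. Let $s_r$ be the average of the products $\prod_{h\in S}x_h$ over all $r$-element sets $S\subseteq\{1,\ldots,b\}$. For $r\leq b-1$, let $w_{r,a}$ be the same average over those $S$ that do not contain $a$. By symmetry,
\begin{equation}
\frac1b\sum_a w_{r,a}=s_r\,,\qquad \frac1b\sum_a x_aw_{r,a}=s_{r+1}\,.
\label{eq:means}
\end{equation}
We abbreviate $w_a=w_{j,a}$ and denote the variance of these $b$ numbers by
$$
V=\frac1b\sum_a(w_a-s_j)^2\,.
$$
The following estimate is proved in the next section.

\begin{prop}
\label{prop:variance}
For $2\leq j\leq b-1$ and every nonnegative vector $(x_1,\ldots,x_b)$ with mean $1$,
\begin{equation}
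\frac{b-1}{16}\,V\leq s_2-\frac{s_j+s_{j+1}}{2}\,.
\label{eq:variance}
\end{equation}
\end{prop}

\begin{teo}
\label{teo:form}
For $2\leq j\leq b-1$ we have $Q_j=c_j$.
\end{teo}

\begin{IEEEproof}
Only $Q_j\leq c_j$ needs proof. There are $(b-1)^{\underline j}=b^jc_j$ ordered $j$-tuples of distinct symbols avoiding a given symbol $a$, so $\psi(p,q)=c_j\sum_a q_aw_a$. For random $p$, using \eqref{eq:means},
\begin{align}
\frac{\E[\psi(p,\E p)]}{c_j}&=\frac1b\sum_a\E[x_a]\,\E[w_a]\nonumber\\
&=\E[s_j]+\frac1b\sum_a\E[x_a-1]\,\E[w_a-s_j]\,.
\label{eq:centered}
\end{align}
For bounded random variables $\xi,\eta$ and any $\kappa>0$,
$$
4\kappa\,\E[\xi]\,\E[\eta]\leq\big(\E[\kappa\xi+\eta]\big)^2\leq\E\big[(\kappa\xi+\eta)^2\big]\,.
$$
With $\kappa=4/(b-1)$ this reads
\begin{equation}
\E[\xi]\,\E[\eta]\leq\E\left[\frac{\xi^2}{b-1}+\frac{\xi\eta}{2}+\frac{b-1}{16}\,\eta^2\right].
\label{eq:square}
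\end{equation}
We take $\xi=x_a-1$ and $\eta=w_a-s_j$, and average over $a$. The identity $b^2=\sum_ax_a^2+b(b-1)s_2$ and \eqref{eq:means} give, respectively,
\begin{align*}
\frac1b\sum_a(x_a-1)^2&=(b-1)(1-s_2)\,,\\
\frac1b\sum_a(x_a-1)(w_a-s_j)&=s_{j+1}-s_j\,.
\end{align*}
Thus \eqref{eq:centered} is at most
$$
1+\E\left[\frac{b-1}{16}\,V-s_2+\frac{s_j+s_{j+1}}{2}\right],
$$
and this is at most $1$ by Proposition~\ref{prop:variance}.
\end{IEEEproof}

Inserting Theorem~\ref{teo:form} in Lemma~\ref{lem:reduction} proves the conjecture of \cite{DCD}.

\begin{teo}
\label{teo:rate}
For all $b\geq k\geq4$,
$$
R_{(b,k)}\leq\min_{2\leq j\leq k-2}\left(\frac{1}{\log\frac{b}{j-1}}+\frac{1}{c_j\log\frac{b-j}{k-j-1}}\right)^{-1}.
$$
\end{teo}

The choice $j=k-2$, with the values of $c_{k-2}$ listed in Table~\ref{tab:bounds}, gives the following bounds. They imply Theorems 1 and 2 of \cite{DCD}.

\begin{cor}
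We have
\begin{align*}
R_{(5,5)}&\leq0.16766\,, & R_{(6,5)}&\leq0.34456\,,\\
R_{(6,6)}&\leq5/59\,, & R_{(7,7)}&\leq0.04069\,,\\
R_{(8,8)}&\leq0.01870\,, & R_{(9,8)}&\leq0.05615\,,\\
R_{(10,9)}&\leq0.02768\,, & R_{(11,10)}&\leq0.01315\,.
\end{align*}
\end{cor}

\section{Estimation of $V$}
\label{sec:variance}

From here on $x$ is a fixed vector. Let $\sigma$ be a uniformly random permutation of $\{1,\ldots,b\}$ and put $X_m=x_{\sigma(m)}$. We write $\langle\cdot\rangle$ for the average over $\sigma$, and $\langle\cdot\rangle_a$ for the average conditioned on $\sigma(1)=a$. For $1\leq r\leq b-1$, define
$$
\Pi_r=X_3\cdots X_{r+1}\,,\qquad d_r=\frac{1}{2b}\big\langle(X_1-X_2)^2\,\Pi_r\big\rangle\geq0\,,
$$
with $\Pi_1=1$. We will compare both sides of \eqref{eq:variance} with $d_j$.

A random $r$-element set contains $a$ with probability $r/b$, so $s_r=\frac{b-r}{b}w_{r,a}+\frac rb x_aw_{r-1,a}$. Since $w_{r,a}=\langle X_2\Pi_r\rangle_a$ and $w_{r-1,a}=\langle\Pi_r\rangle_a$, this can be written as
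\begin{equation}
w_{r,a}-s_r=\frac rb\,\big\langle(X_2-X_1)\,\Pi_r\big\rangle_a\,.
\label{eq:deviation}
\end{equation}
Multiply by $x_a$ and average over $a$. By \eqref{eq:means} we get $s_{r+1}-s_r=\frac rb\langle X_1(X_2-X_1)\Pi_r\rangle$, and symmetrizing in $X_1$ and $X_2$ yields
\begin{equation}
s_r-s_{r+1}=r\,d_r\,.
\label{eq:gap}
\end{equation}
Identities of this type go back to Hurwitz and Muirhead; see \cite[Ch.~II]{HLP} and \cite{FH}. In particular $s_r\leq s_1=1$. After rescaling, this is Maclaurin's inequality in the form we need: the average of the $r$-fold products of nonnegative numbers is at most the $r$-th power of their mean.

\begin{lemma}
\label{lem:schur}
For $1\leq r\leq b-2$ we have $(b-1)\,d_{r+1}\leq b\,d_r$.
\end{lemma}

\begin{IEEEproof}
Let $F=(X_1-X_2)^2\Pi_r$. We must show that $(b-1)\langle FX_{r+2}\rangle\leq b\langle F\rangle$. As $b=X_1+\cdots+X_b$, it suffices to prove
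\begin{align}
\langle FX_m\rangle&\geq\langle FX_{r+2}\rangle\qquad(3\leq m\leq b)\,,\label{eq:first}\\
\langle F(X_1+X_2)\rangle&\geq\langle FX_{r+2}\rangle\,,\label{eq:second}
\end{align}
and to add these $b-1$ inequalities.

For $m\geq r+2$, \eqref{eq:first} is an equality by symmetry. For $3\leq m\leq r+1$, write $F=GX_m$, where $G\geq0$ involves neither $X_m$ nor $X_{r+2}$. Exchanging these two variables gives
$$
\langle F(X_m-X_{r+2})\rangle=\tfrac12\big\langle G(X_m-X_{r+2})^2\big\rangle\geq0\,.
$$
For \eqref{eq:second}, average $F(X_1+X_2-X_{r+2})$ over the cyclic shifts of $(X_1,X_2,X_{r+2})$. These leave $\Pi_r$ unchanged, so the claim follows from Schur's inequality
$$
\sum_{\text{cyc}}(\alpha-\beta)^2(\alpha+\beta-\gamma)\geq0\qquad(\alpha,\beta,\gamma\geq0)\,.
$$
To verify the latter, note that the sum is symmetric and equals $2(\alpha-\beta)^2(\alpha+\beta-\gamma)+2\gamma(\alpha-\gamma)(\beta-\gamma)$, which is nonnegative when $\gamma$ is the smallest variable.
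\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:variance}]
Put $t=1+1/j$, so that $b/(b-1)\leq t$. By \eqref{eq:deviation} and the Cauchy--Schwarz inequality,
$$
(w_a-s_j)^2\leq\frac{j^2}{b^2}\,\langle\Pi_j\rangle_a\,\big\langle(X_1-X_2)^2\,\Pi_j\big\rangle_a\,.
$$
The $b-1$ numbers $x_h$ with $h\neq a$ have mean at most $b/(b-1)$, so Maclaurin's inequality gives $\langle\Pi_j\rangle_a\leq(b/(b-1))^{j-1}$. Averaging over $a$, we find
\begin{equation}
\frac{b-1}{16}\,V\leq\frac{j^2}{8}\left(\frac{b}{b-1}\right)^{j-2}d_j\leq\frac{j^2}{8}\,t^{j-2}d_j\,.
\label{eq:upper}
\end{equation}

Next, Lemma~\ref{lem:schur} gives $d_r\geq t^{r-j}d_j$ for $r\leq j$. Also $\sum_{r=2}^jrt^{r-1}=j^2-1$, because $rt^{r-1}=g(r)-g(r-1)$ with $g(r)=j(r-j)t^r$. By \eqref{eq:gap}, then,
\begin{align}
s_2-\frac{s_j+s_{j+1}}{2}&=\sum_{r=2}^{j}r\,d_r-\frac j2\,d_j\nonumber\\
&\geq\left((j^2-1)\,t^{1-j}-\frac j2\right)d_j\,.
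\label{eq:lower}
\end{align}

It remains to compare the coefficients of $d_j$ in \eqref{eq:upper} and \eqref{eq:lower}. After multiplication by $t^{j-1}/j^2$, the required inequality is
$$
1-\frac{t^{2j-3}}{8}\geq\frac{1}{j^2}+\frac{t^{j-1}}{2j}\,.
$$
We have $t^j<e<2.72$, hence $t^{2j}<8$, and $t\leq3/2$. Therefore
\begin{align*}
1-\frac{t^{2j-3}}{8}&>1-t^{-3}=\frac{1+t^{-1}+t^{-2}}{j+1}\geq\frac{19/9}{j+1}\\
&>\frac{3/4+e/2}{j+1}>\frac{1}{j^2}+\frac{t^{j-1}}{2j}\,,
\end{align*}
where the last step uses $(j+1)/j^2\leq3/4$ and $t^{j-1}/j=t^j/(j+1)$.
\end{IEEEproof}

\begin{rem}
Since Theorem~\ref{teo:form} determines $Q_j$ exactly, Theorem~\ref{teo:rate} is the best bound that Lemma~\ref{lem:reduction} can give. It need not be the true value of $R_{(b,k)}$. For example, \cite{DCD} points to a separate argument, based on minimum distance and given in \cite{DCD2}, which shows that $R_{(6,6)}\leq5/59$ is strict. We neither use nor reprove that refinement.
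\end{rem}

\end{document}
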